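\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PM}{\mathsf{M}}

\title{Unequal Workloads - Tight Per-Worker Computation Complexity of Distributed Nonconvex Optimization under Mean-Squared Smoothness}
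\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the gradient computations of distributed nonconvex optimization can be divided among $N$ workers. Parallel Restarted SPIDER gives each worker a $1/N$ fraction of the optimal total $\cC=\sigma L\Delta\epsilon^{-3/2}+\sigma^2\epsilon^{-1}$. Under its online assumptions (mean-squared $L$-smoothness, initial gap $\Delta$, and mean squared deviation $\sigma^2$ from the global gradient), we characterize all the achievable divisions. Discard the least active $\Theta(\sqrt{\epsilon}/\sigma)$ fraction of the workers. It is then necessary and sufficient that the harmonic mean of the remaining workloads be $\Omega(\cC/N)$. We also characterize the achievable workloads when every worker has its own sample size, smoothness constant and local variance. With equal smoothness constants, the leading term of the optimal total cost of online problems is governed by the $1/2$-power mean of the noise levels, which improves the best known bound by a factor of up to $N$. If smoothness holds only on average over the workers, the $2/3$-power mean takes its place, which closes a gap left open by Chen, Wei and Luo. The results are dimension-free and tight up to absolute constants. They require $\epsilon$ to be at most a small constant times $L\Delta$ and, for the first characterization, times $\sigma^2$. The upper bounds use $O(\epsilon^{-1})$ communication rounds. The lower bounds hold for all randomized algorithms with unlimited communication.
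\end{abstract}

\section{Introduction}
Machine learning models are increasingly trained where their data is produced. Phones, sensors and institutional clusters compute gradients on their own samples, and a server combines the results. These \textit{workers} are seldom alike. Some are fast, some run on batteries, and some have much noisier data than others.

Most of the theory summarizes their effort in one number, the total count of stochastic gradients. An algorithm has \textit{linear speedup} if it splits the optimal total evenly. This is the form of the guarantee stated by Sharma et al.\ \cite{prspider} for Parallel Restarted SPIDER (PR-SPIDER). Although the total cannot be improved in the worst case, the share of any particular worker can. How much work can the strong workers take over from the weak ones, when they cannot see the data of the weak ones? How many workers can stay idle? A lower bound on the total does not answer such questions. We answer them by describing the whole set of achievable workloads.

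\subsection{Problem}
The $N$ workers seek a stationary point of
\begin{align}
f(\bx)\triangleq\frac1N\sum_{i=1}^N f_i(\bx),\qquad f_i(\bx)\triangleq\E_\xi f_i(\bx;\xi),\qquad \bx\in\R^d. \label{eq_problem}
\end{align}
Each worker is of one of two kinds, and both kinds may occur in the same problem.
\begin{itemize}
\item \textbf{Finite-Sum Worker:} $\xi$ is uniform on a set of $n_i<\infty$ samples.
\item \textbf{Online Worker:} $\xi$ is a uniform seed in $[0,1)$, which generates a sample from the local distribution. We write $n_i=\infty$.
\end{itemize}
A call to the Incremental First-order Oracle (IFO) of worker $i$ at $(\bx,\xi)$ returns $f_i(\bx;\xi)$ and $\nabla f_i(\bx;\xi)$. An \textit{algorithm} is any measurable randomized rule which chooses the next triple $(i,\bx,\xi)$, or stops with an output, on the basis of all earlier answers. It knows the parameters of the problem class. Our lower bounds thus allow free communication, arbitrary query points and free choice of samples. Our upper bounds use only independent samples, each evaluated at no more than two points, and full local gradients at finite-sum workers.

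\begin{defn}[\textbf{$\epsilon$-First-order stationary ($\epsilon$-FoS) point}]
The output $\hat\bx$ is an $\epsilon$-FoS point if $\E\|\nabla f(\hat\bx)\|^2\le\epsilon$.
\end{defn}
The criterion in \cite{prspider} adds a consensus error to the left hand side. Our results hold for that criterion too, since the workers in our algorithms always share one iterate.

\begin{defn}[\textbf{Achievable Workload}]
A vector $Q\in[0,\infty)^N$ is achievable for a problem class if, in every dimension $d$, some algorithm returns an $\epsilon$-FoS point on every instance, with at most $Q_i$ expected IFO calls at worker $i$. The \textit{total IFO complexity} is the smallest dimension-free bound on the worst-case expected total number of calls.
\end{defn}

\begin{defn}[\textbf{Communication Complexity}]
This is the number of rounds, where in each round every worker uploads one vector in $\R^d$ and downloads one. The workers may share a random seed.
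\end{defn}

\subsection{Related Work}
For a nonnegative vector $u\in\R^N$, let $\PM_r(u)=(\frac1N\sum_iu_i^r)^{1/r}$ be its $r$-power mean, which is nondecreasing in $r$. All the results below are stated for the squared gradient norm.

\subsubsection{Variance Reduction}
The recursive gradient estimator of SARAH \cite{sarah} and SPIDER \cite{spider} gives IFO complexity $O(n+\sqrt n\,\epsilon^{-1})$ for a sum of $n$ functions, and $O(\epsilon^{-3/2})$ for online problems. See also PAGE \cite{page}. The matching lower bounds \cite{spider,zhougu,arjevani} build on the chain function of Carmon et al.\ \cite{carmon}. For finite sums in which every component is smooth, the matching bound was obtained recently by Peng, Tang and Jia \cite{peng}, who spread each hidden direction over many components. All these lower bounds concern the total number of calls.

\subsubsection{Distributed Variance Reduction}
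For PR-SPIDER, \cite{prspider} states the totals $O(\sqrt{Nn}\,\epsilon^{-1})$ and $O(\sigma\epsilon^{-3/2}+\sigma^2\epsilon^{-1})$, with $O(\epsilon^{-1})$ rounds. Its authors remark that sample sizes and batch sizes may differ across workers, and analyze the uniform case. The number of rounds has since been studied in \cite{patel}, among others. Tyurin et al.\ \cite{sampling} analyze PAGE with general client and data sampling, and a restart probability common to all the clients. Refreshing the gradients of different workers at different rates is the idea behind LAG \cite{lag}.

The work closest to ours is that of Chen, Wei and Luo \cite{chen}, in which worker $i$ has its own noise level $\sigma_i$. They assume mean-squared smoothness on average over the workers. Their upper bound has leading term $\PM_1(\sigma)L\Delta\epsilon^{-3/2}$. Their lower bound, for algorithms which stay in the span of the observed gradients, has leading term $\PM_{2/3}(\sigma)L\Delta\epsilon^{-3/2}$. They pose the gap as an open problem \cite[Remark 4.4]{chen}.

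\subsubsection{Workers with Unequal Speeds}
The harmonic mean of batch sizes appears in Malenia SGD of Tyurin and Richt\'arik \cite{malenia}, which has optimal time complexity for arbitrarily different local functions, without mean-squared smoothness. Tyurin \cite{tyurin26} shows that for small $\epsilon$, first- and second-order similarity of the local functions do not improve on that method, up to logarithmic factors. Variance reduction with unequal speeds is studied in \cite{rennala}. Our first result identifies the fraction of workers that similarity lets us ignore, under mean-squared smoothness and without logarithmic losses.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Reference & Assumptions & Coefficient of $\Delta\epsilon^{-3/2}$ in the total & Workloads\\
\hline
\cite{prspider} & (A1), (A3) & $O(\sigma L)$ & equal split\\
\cite{arjevani} & (A1), (A3) & $\Omega(\sigma L)$ & total only\\
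\cite{chen} & (A1$'$), (A3$'$) & $O(\PM_1(\sigma)L)$ and $\Omega(\PM_{2/3}(\sigma)L)$ & total only\\
\hline
This Paper & (A1), (A3) & $\Theta(\sigma L)$ & all characterized\\
This Paper & (A1), (A3$'$) & $\Theta(\PM_{1/2}(\sigma)L)$ & all characterized\\
This Paper & (A1$'$), (A3$'$) & $\Theta(\PM_{2/3}(\sigma)L)$ & total only\\
\hline
\end{tabular}
\caption{Online problems with a common smoothness constant $L$. The assumptions are listed in Section \ref{subsec_assum}.}
\end{table}

\subsection{Contributions}
The following results are tight up to absolute constants. They assume that $\epsilon$ is at most a small constant times the product of $\Delta$ and the average smoothness constant.
\begin{itemize}
\item For the online problem of \cite{prspider} with $\epsilon\le c\sigma^2$, sorted workloads $Q_1\le\dots\le Q_N$ are achievable if and only if
\[
\frac1{N^2}\sum_{i>\alpha N}\frac1{Q_i}\lesssim\Big(\frac{\sigma L\Delta}{\epsilon^{3/2}}+\frac{\sigma^2}{\epsilon}\Big)^{-1},\qquad \alpha\asymp\frac{\sqrt\epsilon}{\sigma}.
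\]
Both hidden constants differ between the two directions (Theorems \ref{thm_online_up} and \ref{thm_online_low}). A fraction of order $\alpha$ of the workers can thus be idle. A larger set of $k$ workers can reduce its load by a factor $N/k$ relative to the equal split, and by no more, however much the others compute.
\item For workers with arbitrary sample sizes, smoothness constants and local variances, we give an explicit description of all the achievable workloads (Theorem \ref{thm_region}). It yields the $1/2$-power mean in the table. The same algorithm attains the $2/3$-power mean under averaged smoothness, so the lower bound of \cite{chen} is the true sample complexity in their problem class (Corollary \ref{cor_total}).
\item All the lower bounds come from one example (Theorem \ref{thm_hard}). It is a chain whose links are locked by keys. The keys belong to different workers, and expire at different rates. This lets a single instance charge all the workers at once, each at its own rate.
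\end{itemize}

\subsection{Paper Organization}
Section \ref{sec_hard} presents the example. Section \ref{sec_unequal} treats workers with unequal parameters. Section \ref{sec_online} builds on both to treat the online problem of \cite{prspider}, and Section \ref{sec_conclude} concludes. The proofs are given in the Appendices, and do not rely on any of the cited results.

\subsection{Notations and Assumptions}
\label{subsec_assum}
We write $[1:N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\be_\theta$ for a standard basis vector. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide only such constants. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] \textbf{Mean-Squared Smoothness:} $\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f_i(\bx';\xi)\|^2\le L_i^2\|\bx-\bx'\|^2$, where $L_i>0$, and $\E_\xi\nabla f_i(\bx;\xi)=\nabla f_i(\bx)$. Hence $f$ is $\Lambda$-smooth, with $\Lambda\triangleq\frac1N\sum_iL_i$.
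\item[(A2)] \textbf{Initial Gap:} $f(\mathbf 0)-\inf f\le\Delta$.
\end{itemize}
For the comparison with \cite{chen}, we weaken the inequality in (A1) to
\begin{itemize}
\item[(A1$'$)] \textbf{Averaged Smoothness:} $\frac1N\sum_i\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f_i(\bx';\xi)\|^2\le L^2\|\bx-\bx'\|^2$. In this case $\Lambda\triangleq L$.
\end{itemize}
We consider two noise models. The first is the one in \cite{prspider}. It is centered at the \textit{global} gradient, and so it also limits how much the workers can differ.
\begin{itemize}
\item[(A3)] \textbf{Bounded Variance:} $\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f(\bx)\|^2\le\sigma^2$ for all $i$ and $\bx$.
\item[(A3$'$)] \textbf{Bounded Local Variance:} $\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f_i(\bx)\|^2\le\sigma_i^2$ for all $i$ and $\bx$. A finite-sum worker may have $\sigma_i=\infty$.
\end{itemize}

\section{Lower Bounds - A Chain with Locks and Keys}
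\label{sec_hard}
We consider $M$ \textit{parties}, each of which will later be a worker or a group of workers. Party $j$ has a sample space of size $n_j\le\infty$.

\subsection{Proposed Construction}
As in \cite{carmon}, an algorithm must discover $T$ hidden directions, the \textit{links}, in order. As in \cite{arjevani}, useful information is placed on a small fraction of the samples. The new feature is that these two mechanisms are separate. The chain is available to every party, but each link is locked. Party $j$ holds a sequence of \textit{keys} of weight $a_j^2$. Each of them takes about $b_j$ calls to find, and is valid for $\ell_j$ consecutive links. A lock opens only when valid keys of sufficient total weight are presented. A scalar \textit{clock} switches the keys on and off. If $\ell_j$ is large, this happens slowly, and the function of party $j$ is very smooth.

\textbf{Parameters.} Fix integers $T,D\ge1$ and a set $\mathcal J\subseteq[1:M]$ of key holders. For $j\in\mathcal J$, fix $a_j>0$ and integers $\ell_j\ge1$ and $1\le b_j\le n_j$, such that
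\begin{align}
\tfrac34\le\sum_{j\in\mathcal J}a_j^2\le1. \label{eq_mass}
\end{align}
The variable is $\bx=(y,\bz,\bw)$, where $y\in\R$ is the clock. The vector $\bz$ has a block $\bz_t\in\R^D$ for each link $t\in[1:T]$. The vector $\bw$ has a block $\bw_{jk}\in\R^D$ for each key $(j,k)$, where $j\in\mathcal J$ and $k\in[1:\lceil T/\ell_j\rceil]$.

Each link has a \textit{secret} $\theta_t\in[1:D]$. Each key has a secret $\theta_{jk}\in[1:D]$ and a \textit{label} $\lambda_{jk}\in[1:b_j]$. All the secrets and labels are independent and uniform. In the sample space of party $j$, fix $b_j$ disjoint \textit{classes} of equal probability $\nu_j$. We take $\nu_j=\lfloor n_j/b_j\rfloor/n_j$ if $n_j<\infty$, and $\nu_j=1/b_j$ otherwise. In both cases $\nu_j\ge1/(2b_j)$.

\textbf{Scalar functions.} Fix a smooth nondecreasing $\Gamma:\R\to[0,1]$ which equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
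\begin{gather*}
\beta(s)=1-\Gamma(|s|/4),\qquad \chi(s)=\int_0^s\beta(r/2)\,dr,\qquad U(s)=\int_0^s\big(\Gamma(r)-\tfrac12\big)dr,\\
\phi(s)=\Gamma(s+1)-\Gamma(s),\qquad \Phi(s)=\int_{-\infty}^s\phi(r)\,dr.
\end{gather*}
We shall use the following facts.
\begin{itemize}
\item[(F1)] $\beta=1$ on $[-1,1]$, and $\beta=0$ outside $(-2,2)$.
\item[(F2)] $0\le\chi'\le1$, $\chi'=1$ on $[-2,2]$, and $|\chi(s)|\le\min\{|s|,4\}$.
\item[(F3)] $\phi\ge0$, $\phi=0$ outside $(-1,1)$, and $\sum_{t=1}^r\phi(y-t)=\Gamma(y)-\Gamma(y-r)$. Also, $0\le\Phi\le1$ and $U\ge-\frac14$.
\end{itemize}

\textbf{The instance.} The \textit{detectors} record whether a block is close to its secret target:
\[
\psi_t=1-\Gamma\big(\|\bz_t-\be_{\theta_t}\|\big),\qquad \psi_{jk}=1-\Gamma\big(\|\bw_{jk}/a_j-\be_{\theta_{jk}}\|\big).
\]
Set $\psi_0=1$ and $\psi_{T+1}=0$. The \textit{lock} $K_t$ and the \textit{gate} $P_t$ of link $t$ are
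\begin{align}
K_t=\sum_{j\in\mathcal J}a_j^2\,\psi_{j,\lceil t/\ell_j\rceil},\qquad P_t=\Gamma\big(2\psi_{t+1}+\beta(y-t)\,\psi_{t-1}K_t\big). \label{eq_gate}
\end{align}
With the absolute constant $A=4+4\|\beta'\|_\infty(32\|\Gamma'\|_\infty+9)$, let
\begin{align}
H(\bx)&=\frac{\|\bz\|^2+\|\bw\|^2}{2}+A\Big[U(y)-\sum_{t=1}^T\psi_t\Phi(y-t)\Big]-\sum_{t=1}^TP_t\big[4+\chi(\langle\be_{\theta_t},\bz_t\rangle)\big], \label{eq_H}\\
V_{jk}(\bx)&=a_j\ell_j\,\beta\Big(\frac y{\ell_j}-k\Big)\,\chi\Big(\frac{\langle\be_{\theta_{jk}},\bw_{jk}\rangle}{\ell_j}\Big),\nonumber\\
V_j(\bx;\xi)&=\frac1{\nu_j}\sum_k\mathbf 1\{\xi\text{ is in class }\lambda_{jk}\}\,V_{jk}(\bx). \nonumber
\end{align}
For $j\notin\mathcal J$, set $V_j=0$. The objective is
\[
F(\bx)=H(\bx)-\sum_j\E_\xi V_j(\bx;\xi)=H(\bx)-\sum_{j,k}V_{jk}(\bx).
\]
In this section, a call to party $j$ returns the values and gradients of both $H$ and $V_j(\cdot;\xi)$. Key $(j,k)$ is \textit{active} at $\bx$ if $|y/\ell_j-k|<2$. Each party has at most four active keys. For an inactive key, $V_{jk}$ and all its derivatives vanish at $\bx$.

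\subsubsection*{Organization of the Proof:}
Lemma \ref{lem_regular} bounds the gap, smoothness and noise of the instance. Lemma \ref{lem_gradient} shows that a small gradient requires the last link. Lemma \ref{lem_cost} counts the calls needed to reach that link. Theorem \ref{thm_hard} then follows by choosing the $\ell_j$ and rescaling.

\subsection{Preliminaries}
\begin{lemma}[Regularity]
\label{lem_regular}
There is an absolute constant $C_0\ge1$ such that $F(\mathbf 0)-\inf F\le C_0T$ and $H$ is $C_0$-smooth. Further, for $j\in\mathcal J$, the function $V_j$ is mean-squared smooth with constant $C_0a_j\sqrt{b_j}/\ell_j$, and
\[
\|\E_\xi\nabla V_j(\bx;\xi)\|\le C_0a_j,\qquad \E_\xi\|\nabla V_j(\bx;\xi)\|^2\le C_0^2a_j^2b_j.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app_regular}.
\end{proof}

\begin{lemma}[No Early Stationary Points]
\label{lem_gradient}
If $\|\nabla F(\bx)\|<\frac18$, then $\psi_t=1$ for all $t\in[1:T]$.
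\end{lemma}
\begin{proof}
See Appendix \ref{app_gradient}.
\end{proof}
The term $2\psi_{t+1}$ in \eqref{eq_gate} holds the earlier links in place after their keys expire. The first bracket in \eqref{eq_H} then draws the clock to the first unfinished link. At that position, either many keys are missing and the gradient in $\bw$ is large, or the lock is open and the gradient in $\bz$ is large.

\subsection{Lower Bound Analysis}
In the next two statements, expectations are over both the instance and the algorithm, and $\bar Q_j$ is the expected number of calls to party $j$.

\begin{lemma}[Cost of the Keys]
\label{lem_cost}
Let $q\ge1$ be an integer, and let $D\ge128(M+1)Tq(q+1)$. If an algorithm satisfies $\sum_j\bar Q_j\le q/8$ and $\E\|\nabla F(\hat\bx)\|^2\le\frac1{256}$, then
\[
\sum_{j\in\mathcal J}\frac{a_j^2\,\bar Q_j}{b_j\max\{1,T/\ell_j\}}\ge\frac1{128}.
\]
\end{lemma}
\begin{proof}
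See Appendix \ref{app_cost}.
\end{proof}
It matters here that the lock adds up the detectors of individual keys. Opening it with some of the keys reveals nothing about the remaining ones.

\begin{theorem}[Hard Instances]
\label{thm_hard}
Let $C_1=512C_0^2$ and $\Lambda\Delta\ge C_1\epsilon$. Let $\pi$ and $p$ be probability vectors on $[1:M]$, with all $\pi_j>0$. Let $1\le b_j\le n_j$ be integers, and let $Q_{\max}<\infty$. There exist a dimension $d$ and random functions $u_0(\bx),u_1(\bx;\xi),\dots,u_M(\bx;\xi)$ on $\R^d$, such that every realization has the following properties, with $f=u_0-\sum_{j\ge1}\E_\xi u_j$.
\begin{itemize}
\item[(i)] $f$ satisfies (A2), $u_0$ is $\frac\Lambda2$-smooth, and $u_j$ is mean-squared $\frac{\pi_j\Lambda}2$-smooth for $j\ge1$.
\item[(ii)] For $j\ge1$, $\|\E_\xi\nabla u_j\|^2\le C_1\epsilon p_j$ and $\E_\xi\|\nabla u_j\|^2\le C_1\epsilon p_jb_j$ everywhere. If $b_j=1$, then $u_j$ does not depend on $\xi$.
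\end{itemize}
Suppose that a call to party $j$ returns the values and gradients of $u_0$ and $u_j(\cdot;\xi)$. Then every algorithm with $\sum_j\bar Q_j\le Q_{\max}$ and $\E\|\nabla f(\hat\bx)\|^2\le\epsilon$ satisfies
\begin{align}
\sum_{j:\,p_j>0}\frac{p_j\,\bar Q_j}{b_j+\frac{\pi_j\Lambda\Delta}{\epsilon}\sqrt{b_j/p_j}}\ge\frac1{1024\,C_1}. \label{eq_hard}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app_hard}.
\end{proof}
The number $Q_{\max}$ affects only the dimension, which is polynomial in $M$, $\Lambda\Delta/\epsilon$ and $Q_{\max}$.

\section{Optimal Workloads - Unequal Workers Case}
\label{sec_unequal}
In this section we assume (A1), (A2) and (A3$'$), with arbitrary parameters $(n_i,L_i,\sigma_i)$. For $s>0$, define
\begin{align}
\bar b_i(s)=\min\Big\{n_i,\;1+\frac{\sigma_i^2}{N^2\epsilon s}\Big\},\qquad W_i(s)=\bar b_i(s)+\frac{L_i\Delta}{N\epsilon}\sqrt{\frac{\bar b_i(s)}{s}}. \label{eq_W}
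\end{align}
As we shall see, $W_i(s)$ is the cost to worker $i$ of causing at most a fraction $s$ of the permitted squared error.

\subsection{Proposed Algorithm}
Algorithm \ref{alg} uses the estimator and the normalized steps of SPIDER \cite{spider}. Unlike in PR-SPIDER, the restarts are not simultaneous: worker $i$ has its own epoch length $m_i$. The inner batch size is Poisson distributed, so that its mean $B_i$ can be less than one. Random skipping serves the same purpose in \cite{chen}.

\begin{algorithm}[h]
\caption{Separately Restarted SPIDER}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} integers $1\le b_i\le n_i$ and reals $\rho_i>0$, for $i\in[1:N]$
\State $\bx_0=\mathbf 0$, \ $\eta=\sqrt\epsilon/(8\Lambda)$, \ $R=2\lceil64\Lambda\Delta/\epsilon\rceil$, \ $m_i=\lceil\sqrt{b_i\rho_i}\rceil$, \ $B_i=\sqrt{b_i/\rho_i}$
\For{$t=0$ to $R-1$}
 \For{each worker $i$, independently}
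  \If{$t \bmod m_i=0$}
   \State $\bv_{i,t}=$ mean of $b_i$ independent sample gradients at $\bx_t$ \quad (use $\nabla f_i(\bx_t)$ if $b_i=n_i$)
  \Else
   \State Draw a batch $\mathcal B$ of independent samples, with $|\mathcal B|\sim\mathrm{Poisson}(B_i)$
   \State $\bv_{i,t}=\bv_{i,t-1}+\frac1{B_i}\sum_{\xi\in\mathcal B}[\nabla f_i(\bx_t;\xi)-\nabla f_i(\bx_{t-1};\xi)]$
  \EndIf
 \EndFor
 \State The server returns $\bv_t=\frac1N\sum_i\bv_{i,t}$
 \State $\bx_{t+1}=\bx_t-\eta\,\bv_t/\|\bv_t\|$ \quad (no move if $\bv_t=\mathbf 0$)
\EndFor
\State \textbf{Return} $\bx_{\hat t}$, with $\hat t$ uniform among the $R/2$ indices of smallest $\|\bv_t\|$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{lemma}[Gradient Estimate Error]
\label{lem_error}
Assume (A3$'$), and suppose that for all $\bx,\bx'$,
\[
\frac1{N^2}\sum_i\rho_i\,\E_\xi\|\nabla f_i(\bx;\xi)-\nabla f_i(\bx';\xi)\|^2\le S^2\|\bx-\bx'\|^2.
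\]
Then, for any $\eta$ and $R$, worker $i$ makes at most $b_i+3R\sqrt{b_i/\rho_i}$ calls in expectation, and
\[
\frac1R\sum_{t=0}^{R-1}\E\Big\|\bv_t-\frac1N\sum_i\nabla f_i(\bx_t)\Big\|^2\le\sum_{i:\,b_i<n_i}\frac{\sigma_i^2}{N^2b_i}+S^2\eta^2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app_error}.
\end{proof}

\begin{lemma}[Descent Lemma]
\label{lem_descent}
Let $f$ be $\Lambda$-smooth and satisfy (A2). Apply the update and output rules of Algorithm \ref{alg} to any random vectors $\bv_t$. If $\frac1R\sum_t\E\|\bv_t-\nabla f(\bx_t)\|^2\le\epsilon/32$, then the output is an $\epsilon$-FoS point.
\end{lemma}
\begin{proof}
See Appendix \ref{app_descent}.
\end{proof}

Together with Theorem \ref{thm_hard}, these lemmas describe all the achievable workloads.

\begin{theorem}[Achievable Workloads]
\label{thm_region}
Assume (A1), (A2), (A3$'$) and $\Lambda\Delta\ge C_1\epsilon$.
\begin{itemize}
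\item[(a)] For every positive probability vector $p$, Algorithm \ref{alg} achieves the workload $(C\,W_i(p_i))_{i=1}^N$.
\item[(b)] If $Q$ is achievable, then there is a positive probability vector $p$ with $Q_i\ge c\,W_i(p_i)$ for all $i$.
\item[(c)] If a call at worker $i$ has price $\tau_i>0$, then the optimal worst-case expected total price is $\Theta\big(\inf_p\sum_i\tau_iW_i(p_i)\big)$, where $p$ ranges over positive probability vectors.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app_region}.
\end{proof}
Part (c) includes algorithms which divide the work differently on different instances.

\subsection{Sample Complexity}
\begin{corollary}[Total IFO Complexity]
\label{cor_total}
Assume (A2), (A3$'$) and $\Lambda\Delta\ge2C_1\epsilon$. The total IFO complexity has the following order.
\begin{itemize}
\item[(a)] For online workers under (A1),
\[
\frac{\PM_{1/2}\big((\sigma_iL_i)_i\big)\,\Delta}{\epsilon^{3/2}}+\frac{\PM_1(\sigma)^2}{\epsilon}+\frac{\sqrt N\,\PM_{2/3}\big((L_i)_i\big)\,\Delta}{\epsilon}+N.
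\]
\item[(b)] For online workers under (A1$'$),
\[
\frac{\PM_{2/3}(\sigma)\,L\Delta}{\epsilon^{3/2}}+\frac{\PM_1(\sigma)^2}{\epsilon}+\frac{\sqrt N\,L\Delta}{\epsilon}+N.
\]
\item[(c)] For finite-sum workers under (A1), with $L_i=L$ and $\sigma_i=\infty$,
\[
\frac{\sqrt{N\,\PM_{1/3}(n)}\;L\Delta}{\epsilon}+\sum_in_i.
\]
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app_total}.
\end{proof}
The expression in (b) agrees term by term with the lower bound in \cite[Theorem 4.3]{chen}. That bound is therefore attained, and it holds for all randomized algorithms. To see the size of the gains, let $L_i=L$, and suppose one worker has noise level $1$ and the others have none. The largest noise level is $1$, while $\PM_1=N^{-1}$, $\PM_{2/3}=N^{-3/2}$ and $\PM_{1/2}=N^{-2}$. In particular, (A1) and (A1$'$) lead to different complexities when the noise is unequal.

\subsection{Communication Complexity}
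Each iteration of Algorithm \ref{alg} takes one round. All the upper bounds above are thus attained with $R=O(\Lambda\Delta/\epsilon)$ rounds. This count assumes a server. We do not study the number of gossip steps on the networks considered in \cite{chen}.

\section{Optimal Workloads - Online Case}
\label{sec_online}
We return to the online problem of \cite{prspider}, in which $n_i=\infty$, $L_i=L$, and (A3) holds. The samples of one worker now carry information about the gradients of the others, so the workers can partly stand in for each other.

\subsection{Additional Assumptions}
It is useful to give the dissimilarity of the workers its own parameter.
\begin{itemize}
\item[(A4)] \textbf{Bounded Dissimilarity:} $\|\nabla f_i(\bx)-\nabla f(\bx)\|\le\zeta$ for all $i$ and $\bx$, where $\zeta\le\sigma$.
\end{itemize}
By Jensen's inequality, (A3) implies (A4) with $\zeta=\sigma$. That choice gives exactly the class in \cite{prspider}. We order the workers so that $Q_1\le\dots\le Q_N$. For $0<\alpha<1$, define
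\[
\cC\triangleq\frac{\sigma L\Delta}{\epsilon^{3/2}}+\frac{\sigma^2}\epsilon,\qquad \cE_\alpha(Q)\triangleq N^2\Big(\sum_{i>\alpha N}\frac1{Q_i}\Big)^{-1},
\]
with $1/0=\infty$. For $\alpha\le\frac12$, the \textit{effective budget} $\cE_\alpha(Q)$ is within a factor of two of $N$ times the harmonic mean of the workloads that remain after trimming. Finally, let
\[
\alpha_-=\frac{\sqrt\epsilon}{32\,\zeta},\qquad \alpha_+=\frac{\sqrt{24C_1\epsilon}}{\zeta}.
\]

\subsection{Proposed Algorithm}
We keep the workers in $\cS=\{i:i>\alpha_-N\}$, and merge them into one virtual worker. For $i\in\cS$, let $r_i=Q_i/\sum_{j\in\cS}Q_j$ and $\omega_i=1/(|\cS|r_i)$. A virtual sample consists of two independent indices $i,j$ drawn from $r$, and independent local samples $\xi,\xi'$. Its sample function is
\begin{align}
g(\bx)=\omega_i\,f_i(\bx;\xi)+(1-\omega_i)\,f_j(\bx;\xi'). \label{eq_virtual}
\end{align}
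The first term is importance sampling. The second is a control variate of mean zero, which keeps $\|\nabla f\|$ out of the variance. We run Algorithm \ref{alg} on this single virtual worker, with $\eta$ and $R$ computed from $\Lambda=L$.

\subsection{Convergence Analysis}
\begin{theorem}[Convergence]
\label{thm_online_up}
Consider online workers under (A1)--(A4), with $L_i=L$ and $\epsilon\le\min\{L\Delta,\zeta^2\}$. There is an absolute constant $C$ such that $Q$ is achievable whenever $\cE_{\alpha_-}(Q)\ge C\,\cC$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_online_up}.
\end{proof}

\begin{theorem}[Converse]
\label{thm_online_low}
Consider online workers under (A1)--(A4), with $L_i=L$ and $96C_1\epsilon\le\min\{L\Delta,\zeta^2\}$. There is an absolute constant $c>0$ such that every achievable $Q$ satisfies $\cE_{\alpha_+}(Q)\ge c\,\cC$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_online_low}.
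\end{proof}
Under (A4), a single worker cannot always hold a heavy key, since this may move its gradient too far from $\nabla f$. The proof therefore lets workers with comparable workloads hold their keys jointly. A key of constant weight needs about $N\sqrt\epsilon/\zeta$ holders, and this is the source of the trimming.

\subsection{Sample Complexity}
The two theorems show how far the equal split $Q_i\asymp\cC/N$ can be improved. Under the hypotheses of Theorem \ref{thm_online_low}, we have the following.
\begin{itemize}
\item \textbf{Idle workers.} We can give $\lfloor\alpha_-N\rfloor$ workers no work, and $C\cC/N$ calls to each of the others. If more than $\alpha_+N$ workers are idle, then $\cE_{\alpha_+}(Q)=0$, and $Q$ is not achievable.
\item \textbf{Lightly loaded workers.} Let $k$ be an integer with $2\alpha_+N\le k\le N$. The smallest achievable value of $Q_k$ is
\[
\Theta\Big(\frac kN\cdot\frac{\cC}{N}\Big).
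\]
Indeed, at least $k/2$ indices lie in $(\alpha_+N,k]$, so $\cE_{\alpha_+}(Q)\le2N^2Q_k/k$. Conversely, give $2Ck\cC/N^2$ calls to each of $k$ workers, and $2C\cC/N$ calls to each of the rest. Then $\cE_{\alpha_-}(Q)\ge C\cC$.
\end{itemize}
In both cases the remaining workers stay within a constant factor of the equal split. Additional computation on their part improves only the constants.

\subsection{Communication Complexity}
The indices in \eqref{eq_virtual} are drawn from the shared seed. In each iteration, every worker uploads the weighted sum of the gradients it has computed. The number of rounds is again $R=O(L\Delta/\epsilon)$.

\section{Conclusion}
\label{sec_conclude}
We have characterized, up to absolute constants, the workloads with which mean-squared smooth nonconvex problems can be solved by $N$ workers in arbitrary dimension. For the online class of PR-SPIDER, the answer is a condition on a trimmed harmonic mean. For workers with unequal parameters, it is the family \eqref{eq_W}, which also settles the total sample complexity under unequal noise. In both cases $O(\epsilon^{-1})$ rounds suffice, and further communication does not reduce the workloads by more than the constants in these statements. Our algorithms use the values of the problem parameters, and our lower bounds need a large dimension. Adaptive algorithms and fixed dimension remain to be studied.

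\begin{thebibliography}{99}
\bibitem{prspider} P. Sharma, S. Kafle, P. Khanduri, S. Bulusu, K. Rajawat, and P. K. Varshney, ``Parallel Restarted SPIDER - Communication efficient distributed nonconvex optimization with optimal computation complexity,'' arXiv:1912.06036, 2019.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' in \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{page} Z. Li, H. Bao, X. Zhang, and P. Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' in \emph{ICML}, 2021.
\bibitem{zhougu} D. Zhou and Q. Gu, ``Lower bounds for smooth nonconvex finite-sum optimization,'' in \emph{ICML}, 2019.
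\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Mathematical Programming}, vol. 199, pp. 165--214, 2023.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol. 184, pp. 71--120, 2020.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{NeurIPS}, 2022.
\bibitem{sampling} A. Tyurin, L. Sun, K. Burlachenko, and P. Richt\'arik, ``Sharper rates and flexible framework for nonconvex SGD with client and data sampling,'' arXiv:2206.02275, 2022.
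\bibitem{lag} T. Chen, G. B. Giannakis, T. Sun, and W. Yin, ``LAG: Lazily aggregated gradient for communication-efficient distributed learning,'' in \emph{NeurIPS}, 2018.
\bibitem{chen} H. Chen, K. Wei, and L. Luo, ``Decentralized non-convex stochastic optimization with heterogeneous variance,'' arXiv:2602.11789, 2026.
\bibitem{malenia} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{NeurIPS}, 2023.
\bibitem{tyurin26} A. Tyurin, ``Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult,'' arXiv:2609.17483, 2026.
\bibitem{rennala} Z. Tovmasyan, A. Maranjyan, and P. Richt\'arik, ``Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction,'' arXiv:2605.08871, 2026.
\end{thebibliography}

\appendix
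\section{The chain with locks and keys}

\subsection{Proof of Lemma \ref{lem_regular}}
\label{app_regular}
\begin{proof}
\textit{Gap.} At $\bx=\mathbf 0$, the detectors of all the links and keys vanish. Hence all the gates vanish, and $F(\mathbf 0)=0$. By (F2) and (F3),
\[
H(\bx)-\tfrac12\|\bw\|^2\ge-\tfrac A4-AT-8T.
\]
For an active key, (F2) gives $\frac12\|\bw_{jk}\|^2-V_{jk}\ge\frac12\|\bw_{jk}\|^2-a_j\|\bw_{jk}\|\ge-\frac12a_j^2$. For an inactive key, the left hand side is nonnegative. Each party has at most four active keys, so \eqref{eq_mass} gives $F\ge-\frac A4-(A+8)T-2$.

\textit{Smoothness of $H$.} The map $\mathbf u\mapsto1-\Gamma(\|\mathbf u\|)$ is constant for $\|\mathbf u\|\le\frac14$. Its gradient and Hessian are therefore bounded by a constant independent of $D$. It follows that $a_j^2\psi_{jk}$ has gradient norm at most $Ca_j$, and Hessian norm at most $C$. The summands of $K_t$ depend on disjoint blocks. By \eqref{eq_mass}, we get
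\[
0\le K_t\le1,\qquad\|\nabla K_t\|\le C,\qquad\|\nabla^2K_t\|\le C.
\]
Let $H_t=A\psi_t\Phi(y-t)+P_t[4+\chi(\langle\be_{\theta_t},\bz_t\rangle)]$. This function is built from a fixed number of functions with bounded values, gradients and Hessians, so $\|\nabla^2H_t\|\le C$. If $|y-t|>2$, then near $\bx$ it depends only on $\bz_t$ and $\bz_{t+1}$. At most five indices have $|y-t|\le2$. Hence, for any direction $\dot\bx=(\dot y,\dot\bz,\dot\bw)$, with $\dot\bz_{T+1}=\mathbf 0$,
\[
\sum_t|\dot\bx^\top\nabla^2H_t\,\dot\bx|\le5C\|\dot\bx\|^2+C\sum_t\big(\|\dot\bz_t\|^2+\|\dot\bz_{t+1}\|^2\big)\le7C\|\dot\bx\|^2.
\]
The remaining terms of $H$ are the quadratic and $AU(y)$, whose Hessians are bounded.

\textit{The functions $V_j$.} Differentiation gives $\|\nabla V_{jk}\|\le Ca_j$ and $\|\nabla^2V_{jk}\|\le Ca_j/\ell_j$. The coefficient of $V_{jk}$ in $V_j(\cdot;\xi)$ has mean $1$ and second moment $1/\nu_j\le2b_j$. Applying the triangle inequality (in $L^2$ for the last two bounds) to the active keys,
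\[
\|\E_\xi\nabla V_j\|\le Ca_j,\qquad\E_\xi\|\nabla V_j\|^2\le Ca_j^2b_j,\qquad\E_\xi\|\nabla^2V_j\|^2\le Ca_j^2b_j/\ell_j^2.
\]
Mean-squared smoothness follows by integrating the Hessian along a segment and using Jensen's inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem_gradient}}
\label{app_gradient}
\begin{proof}
Suppose $\|\nabla F(\bx)\|<\frac18$. Regard the detectors as independent arguments of \eqref{eq_H}. Then $H$ is nonincreasing in each of them, because $\Phi$, $\Gamma'$, $\beta$ and $4+\chi$ are nonnegative. The gradient of each detector points towards its target. Therefore
\begin{align}
\nabla_{\bz_t}F&=\bz_t-P_t\,\chi'(\langle\be_{\theta_t},\bz_t\rangle)\,\be_{\theta_t}+\kappa_t(\bz_t-\be_{\theta_t}), \label{eq_gz}\\
\nabla_{\bw_{jk}}F&=\bw_{jk}-a_j\,\beta\Big(\frac y{\ell_j}-k\Big)\chi'\Big(\frac{\langle\be_{\theta_{jk}},\bw_{jk}\rangle}{\ell_j}\Big)\be_{\theta_{jk}}+\kappa_{jk}(\bw_{jk}-a_j\be_{\theta_{jk}}), \label{eq_gw}
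\end{align}
for some $\kappa_t,\kappa_{jk}\ge0$. Here $\kappa_t=0$ if $\|\bz_t\|>\frac32$, and $\kappa_{jk}=0$ if $\|\bw_{jk}\|>\frac32a_j$.

\textit{Step 1: $P_t=1$ implies $\psi_t=1$.} If $\|\bz_t\|>2$, then \eqref{eq_gz} has norm greater than $1$, which is impossible. So $\|\bz_t\|\le2$. If $P_t=1$, then by (F2), \eqref{eq_gz} equals $(1+\kappa_t)(\bz_t-\be_{\theta_t})$. Hence $\|\bz_t-\be_{\theta_t}\|<\frac18$, and $\psi_t=1$.

\textit{Step 2: the keys.} By considering $\kappa_{jk}=0$ and $\kappa_{jk}>0$ separately in \eqref{eq_gw}, we get
\begin{align}
\|\bw_{jk}\|\le2a_j+\|\nabla_{\bw_{jk}}F\|. \label{eq_wsize}
\end{align}
We also claim that
\begin{align}
\beta(y/\ell_j-k)=1\ \text{ and }\ \psi_{jk}<1\quad\Longrightarrow\quad\|\nabla_{\bw_{jk}}F\|\ge a_j/4. \label{eq_missing}
\end{align}
If $\|\bw_{jk}\|>2a_j$, then $\kappa_{jk}=0$, and \eqref{eq_gw} has norm at least $a_j$. Otherwise, the argument of $\chi'$ lies in $[-2,2]$, since $a_j\le1\le\ell_j$. Then \eqref{eq_gw} equals $(1+\kappa_{jk})(\bw_{jk}-a_j\be_{\theta_{jk}})$, whose norm exceeds $a_j/4$ because $\psi_{jk}<1$.

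\textit{Step 3: the clock.} We have $\partial_yF=A\Theta-E_1-E_2$, where
\[
\Theta=\Gamma(y)-\tfrac12-\sum_{s=1}^T\psi_s\phi(y-s),\qquad E_1=\sum_s(\partial_yP_s)\big[4+\chi(\langle\be_{\theta_s},\bz_s\rangle)\big],\qquad E_2=\sum_{j,k}\partial_yV_{jk}.
\]
At most four terms of $E_1$ are nonzero, so $|E_1|\le32\|\Gamma'\|_\infty\|\beta'\|_\infty$. By (F2), \eqref{eq_wsize}, \eqref{eq_mass} and the Cauchy--Schwarz inequality,
\[
|E_2|\le\|\beta'\|_\infty\sum_{(j,k)\text{ active}}a_j\|\bw_{jk}\|\le\|\beta'\|_\infty\big(8+2\|\nabla F\|\big)\le9\|\beta'\|_\infty.
\]
Since $|\partial_yF|<1$, the choice of $A$ gives $|\Theta|<\frac14$.

\textit{Step 4: conclusion.} Suppose that $t$ is the smallest index with $\psi_t<1$, and $t\le T$. If $\psi_s\ge\frac14$ for some $s>t$, then $P_{s-1}=1$. Repeated use of Step 1 gives $\psi_{s-1}=\dots=\psi_t=1$, a contradiction. Hence $\psi_s<\frac14$ for all $s>t$. By (F3),
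\[
\Theta=\Gamma(y-t+1)-\tfrac12-\sum_{s\ge t}\psi_s\phi(y-s).
\]
If $y\le t-1$, then $\Theta\le-\frac12$. If $y\ge t+1$, then $\phi(y-t)=0$, and $\Theta\ge1-\frac12-\frac14=\frac14$. By Step 3, we must have $|y-t|<1$.

For $k=\lceil t/\ell_j\rceil$, we have $(k-1)\ell_j\le t-1<y<t+1\le(k+1)\ell_j$. Thus $\beta(y/\ell_j-k)=1$ for every key in the lock $K_t$. By \eqref{eq_missing}, those of these keys with $\psi_{jk}<1$ have total weight $\sum a_j^2\le16\|\nabla F\|^2<\frac14$. By \eqref{eq_mass}, $K_t\ge\frac12$. Since $\beta(y-t)=\psi_{t-1}=1$, we get $P_t=1$. Step 1 now gives $\psi_t=1$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem_cost}}
\label{app_cost}
\begin{proof}
A point \textit{hits} link $t$ if $\|\bz_t-\be_{\theta_t}\|\le\frac12$. It hits key $(j,k)$ if $\|\bw_{jk}/a_j-\be_{\theta_{jk}}\|\le\frac12$. If a link or key is not hit, its detector vanishes in a neighborhood of the point. Distinct basis vectors are at distance $\sqrt2$. So a fixed point hits a given link or key for at most one value of its secret.

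\textit{Step 1: a simulated oracle.} The simulation maintains a set $\cR$ of \textit{revealed} links and keys, which is initially empty. Let $H^\cR$, $P_t^\cR$ and $K_t^\cR$ be obtained by replacing the detectors of all unrevealed links and keys by zero. A call $(j,\bx,\xi)$ is answered with the values and gradients of $H^\cR$ and $V_j(\cdot;\xi)$. After that, we add to $\cR$
\begin{itemize}
\item every link $t$ with $P_t^\cR(\bx)>0$, and
\item every active key $(j,k)$ of the called party for which $\xi$ is in class $\lambda_{jk}$.
\end{itemize}
Both rules use the set $\cR$ from before the call. We run the algorithm against the true and the simulated oracle with the same randomness. The simulated run is halted, without an output, if it attempts more than $q$ calls.

The set of added items is determined by the call, the labels, and the secrets of the items already in $\cR$. The answer is determined by these data and the secrets of the added items. Indeed, the secret of an unrevealed link enters $H^\cR$ only through the factor that multiplies $P_t^\cR$. If $P_t^\cR(\bx)=0$, then $\nabla P_t^\cR(\bx)=\mathbf 0$ as well, because $P_t^\cR\ge0$. The secret of an unrevealed key enters only through $V_{jk}$, which contributes nothing unless that key is added.

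Further, the revealed links always form an initial segment of $[1:T]$. To see this by induction, let $t\notin\cR$. Then link $t+1$ is unrevealed or absent. So $P_t^\cR(\bx)>0$ requires that $t=1$ or $t-1\in\cR$, and also that $K_t^\cR(\bx)>\frac14$. This also shows that
\begin{align}
t\in\cR\quad\Longrightarrow\quad\sum_{j\in\mathcal J}a_j^2\,\mathbf 1\{(j,\lceil t/\ell_j\rceil)\in\cR\}>\tfrac14. \label{eq_open}
\end{align}

\textit{Step 2: the two runs agree.} Let $\mathcal Z$ be the event that, in the simulated run, a query point or the output hits an item which is unrevealed at that time. Fix an item, and fix all the randomness except its secret. By Step 1, the calls up to and including the one that reveals the item do not depend on this secret. If the item is never revealed, neither does the output. These are at most $q+1$ points. There are at most $(M+1)T$ items, so
\[
\Prob(\mathcal Z)\le\frac{(M+1)T(q+1)}D\le\frac1{128q}.
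\]
Outside $\mathcal Z$, we have $H^\cR=H$ near each query point. By induction, the two runs then agree until the simulated run ends.

By Lemma \ref{lem_gradient} and Markov's inequality, the true output hits link $T$ with probability at least $\frac34$. The true run makes more than $q$ calls with probability at most $\frac18$. Hence the simulation reveals link $T$, and so all the links, with probability at least $\frac34-\frac18-\Prob(\mathcal Z)\ge\frac12$.

Let $X_j$ be the number of keys of party $j$ revealed in the simulation. Each of them occurs in at most $\min\{\ell_j,T\}$ locks. Summing \eqref{eq_open} over $t$ and taking expectations,
\begin{align}
\sum_{j\in\mathcal J}a_j^2\min\{\ell_j,T\}\,\E X_j\ge\frac T8. \label{eq_count}
\end{align}

\textit{Step 3: the cost of one key.} A call to party $j$ \textit{tests} key $(j,k)$ if this key is active and not yet revealed. Fix all the randomness except the label $\lambda_{jk}$. Consider the reference simulation in which $V_{jk}$ is deleted from $V_j$, and the key is never revealed. It does not depend on $\lambda_{jk}$. The actual simulation makes the same calls, up to and including the one that reveals the key.

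Suppose that the tests of this key in the reference simulation use samples from $r$ distinct classes. Then the key is revealed with probability $r/b_j$. If $\lambda_{jk}$ is the $s$-th of these classes in order of first use, there are at least $s$ tests. If it is none of them, there are at least $r$ tests. The expected number of tests is thus at least $r/2$. So the probability of revealing the key is at most $2/b_j$ times its expected number of tests.

A call tests at most four keys. By Step 2, the simulation makes at most $\bar Q_j+q\,\Prob(\mathcal Z)\le\bar Q_j+\frac1{128}$ calls to party $j$ in expectation. Therefore $\E X_j\le\frac8{b_j}(\bar Q_j+\frac1{128})$. Substituting in \eqref{eq_count}, and using \eqref{eq_mass},
\[
\sum_{j\in\mathcal J}\frac{a_j^2\,\bar Q_j}{b_j\max\{1,T/\ell_j\}}\ge\frac1{64}-\frac1{128}=\frac1{128}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_hard}}
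\label{app_hard}
\begin{proof}
Let $\mathcal J=\{j:p_j\ge\pi_j^2/4\}$, and $a_j=\sqrt{p_j}$ for $j\in\mathcal J$. The omitted $p_j$ sum to at most $\frac14$, so \eqref{eq_mass} holds. Choose
\[
\ell_j=\Big\lceil\frac{a_j\sqrt{b_j}}{\pi_j}\Big\rceil\le\frac{2a_j\sqrt{b_j}}{\pi_j},\qquad T=\Big\lfloor\frac{\Lambda\Delta}{C_1\epsilon}\Big\rfloor\ge\frac{\Lambda\Delta}{2C_1\epsilon}.
\]
The first inequality holds because $a_j/\pi_j\ge\frac12$. Take an integer $q\ge\max\{1,8Q_{\max}\}$, and $D$ as in Lemma \ref{lem_cost}. With $\gamma=16\sqrt\epsilon$ and $\mu=\Lambda/(2C_0)$, define
\[
u_0(\bx)=\frac{\gamma^2}\mu H\Big(\frac{\mu\bx}\gamma\Big),\qquad u_j(\bx;\xi)=\frac{\gamma^2}\mu V_j\Big(\frac{\mu\bx}\gamma;\xi\Big).
\]
This multiplies gradients by $\gamma$, and smoothness constants by $\mu$. The gap is at most $\gamma^2C_0T/\mu=C_1\epsilon T/\Lambda\le\Delta$. Properties (i) and (ii) now follow from Lemma \ref{lem_regular}, and from the fact that $\nu_j=1$ when $b_j=1$.

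The condition $\E\|\nabla f(\hat\bx)\|^2\le\epsilon$ becomes $\E\|\nabla F(\mu\hat\bx/\gamma)\|^2\le\frac1{256}$, so Lemma \ref{lem_cost} applies. It gives \eqref{eq_hard}, because for $j\in\mathcal J$,
\[
b_j\max\Big\{1,\frac T{\ell_j}\Big\}\ge\frac12\Big(b_j+\frac{T\pi_j}2\sqrt{\frac{b_j}{p_j}}\Big)\ge\frac1{8C_1}\Big(b_j+\frac{\pi_j\Lambda\Delta}\epsilon\sqrt{\frac{b_j}{p_j}}\Big).\qedhere
\]
\end{proof}

\section{Unequal workers case}

\subsection{Proof of Lemma \ref{lem_error}}
\label{app_error}
\begin{proof}
The expected number of calls at worker $i$ is at most $b_i\lceil R/m_i\rceil+2RB_i\le b_i+3R\sqrt{b_i/\rho_i}$.

If worker $i$ restarts at iteration $s$, let $\bd_{i,s}=\bv_{i,s}-\nabla f_i(\bx_s)$. Otherwise, let
\[
\bd_{i,s}=\bv_{i,s}-\bv_{i,s-1}-\big(\nabla f_i(\bx_s)-\nabla f_i(\bx_{s-1})\big).
\]
Given the history before iteration $s$, these vectors have mean zero and are independent across workers. So all the $\bd_{i,s}$ are pairwise orthogonal in $L^2$. At a restart, $\E\|\bd_{i,s}\|^2$ is at most $\sigma_i^2/b_i$, and it is zero if $b_i=n_i$. At any other iteration, the variance formula for a compound Poisson sum gives
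\[
\E\|\bd_{i,s}\|^2=\frac1{B_i}\,\E\,\E_\xi\|\nabla f_i(\bx_s;\xi)-\nabla f_i(\bx_{s-1};\xi)\|^2.
\]
The error $\bv_{i,t}-\nabla f_i(\bx_t)$ is the sum of $\bd_{i,s}$ over the deterministic range $m_i\lfloor t/m_i\rfloor\le s\le t$. This range contains exactly one restart. Every other index $s$ lies in the range for at most $m_i-1\le\rho_iB_i$ values of $t$. By orthogonality, the average squared error is at most
\[
\sum_{i:\,b_i<n_i}\frac{\sigma_i^2}{N^2b_i}+\frac1R\sum_{s=1}^{R-1}\frac1{N^2}\sum_i\rho_i\,\E\,\E_\xi\|\nabla f_i(\bx_s;\xi)-\nabla f_i(\bx_{s-1};\xi)\|^2.
\]
The claim follows since $\|\bx_s-\bx_{s-1}\|\le\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_descent}}
\label{app_descent}
\begin{proof}
Let $\delta_t=\|\bv_t-\nabla f(\bx_t)\|$ and $e=\frac1R\sum_t\E\delta_t^2$. By smoothness,
\[
f(\bx_{t+1})\le f(\bx_t)-\eta\|\bv_t\|+\eta\delta_t+\tfrac12\Lambda\eta^2.
\]
Summing over $t$ and using (A2), on every sample path,
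\[
\frac1R\sum_t\|\bv_t\|\le\frac\Delta{\eta R}+\frac{\Lambda\eta}2+\frac1R\sum_t\delta_t\le\frac{\sqrt\epsilon}8+\frac1R\sum_t\delta_t.
\]
By the output rule, $\|\bv_{\hat t}\|$ is at most twice the left hand side, and $\E\delta_{\hat t}^2\le2e$. Hence $\E\|\bv_{\hat t}\|^2\le\frac\epsilon8+8e$, and
\[
\E\|\nabla f(\bx_{\hat t})\|^2\le2\E\|\bv_{\hat t}\|^2+2\E\delta_{\hat t}^2\le\frac\epsilon4+20e\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm_region}}
\label{app_region}
\begin{proof}
Let $\pi_i=L_i/(N\Lambda)$, which defines a positive probability vector.

\textit{Part (a).} Take $b_i=\min\{n_i,\lceil64\,\bar b_i(p_i)\rceil\}$ and $\rho_i=p_i/\pi_i^2$. If $b_i<n_i$, then $\sigma_i^2/(N^2b_i)\le\epsilon p_i/64$. By (A1), Lemma \ref{lem_error} applies with $S=\Lambda$, and $S^2\eta^2=\epsilon/64$. By Lemma \ref{lem_descent}, the output is an $\epsilon$-FoS point. Worker $i$ makes at most $b_i+3R\pi_i\sqrt{b_i/p_i}\lesssim W_i(p_i)$ calls in expectation.

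\textit{A basic inequality.} Fix a probability vector $p$. Apply Theorem \ref{thm_hard} with the workers as parties. If $p_i=0$, take $b_i=1$. Otherwise, take
\[
b_i=\max\Big\{1,\Big\lfloor\min\Big\{n_i,\frac{\sigma_i^2}{C_1N^2\epsilon p_i}\Big\}\Big\rfloor\Big\}\ge\frac{\bar b_i(p_i)}{3C_1}.
\]
Give worker $i$ the sample function $f_i(\bx;\xi)=N\big(\pi_iu_0(\bx)-u_i(\bx;\xi)\big)$. The objective \eqref{eq_problem} is then the function $f$ of Theorem \ref{thm_hard}. Property (i) gives (A1) and (A2). By (ii), the local variance is zero if $b_i=1$, and is at most $N^2C_1\epsilon p_ib_i\le\sigma_i^2$ otherwise. So (A3$'$) holds. An IFO call at worker $i$ can be answered with one call to party $i$.

Let $Q_{\max}$ be any dimension-free bound on the expected total number of calls. By \eqref{eq_hard}, a successful algorithm obeying this bound satisfies, on the resulting random instance,
\begin{align}
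\sum_{i:\,p_i>0}\frac{p_i\,\bar Q_i}{W_i(p_i)}\ge c_0, \label{eq_basic}
\end{align}
where $c_0>0$ is an absolute constant.

\textit{Part (b).} If $Q$ is achievable, then \eqref{eq_basic} holds for every $p$, with $Q_i$ in place of $\bar Q_i$. Concentrating $p$ on $i$ gives $Q_i\ge c_0W_i(1)$. The function $W_i$ is continuous and decreasing, and tends to infinity at $0$. So there is $s_i\in(0,1)$ with $W_i(s_i)=2Q_i/c_0$. Let $p_i=s_i/\sum_js_j$.

If $\sum_js_j\ge1$, then $W_i(p_i)\ge2Q_i/c_0$ for all $i$. The left hand side of \eqref{eq_basic} is then at most $c_0/2$, a contradiction. Hence $p_i\ge s_i$, and $Q_i\ge\frac{c_0}2W_i(p_i)$ for all $i$.

\textit{Part (c).} The upper bound follows from (a). For the lower bound, note that $\tau_iW_i(s)/s$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\infty)$. For $v>0$, let $p_i(v)$ be the point where it equals $v$. By continuity, we can choose $v$ such that $\sum_ip_i(v)=1$. For this $p$, we have $\sum_i\tau_iW_i(p_i)=v$. Since all the prices are positive, a bound on the total price also bounds the total number of calls. So \eqref{eq_basic} applies, and it reads $\sum_i\tau_i\bar Q_i\ge c_0v$. Some realization of the instance has expected price at least this large.
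\end{proof}

\subsection{Proof of Corollary \ref{cor_total}}
\label{app_total}
\begin{proof}
By H\"older's inequality, for nonnegative numbers $h_i$,
\begin{align}
\inf_p\sum_i\frac{h_i}{p_i}=\Big(\sum_ih_i^{1/2}\Big)^2,\qquad\inf_p\sum_i\frac{h_i}{\sqrt{p_i}}=\Big(\sum_ih_i^{2/3}\Big)^{3/2}. \label{eq_holder}
\end{align}
Up to three such sums can be minimized simultaneously within a constant factor, by averaging their near-minimizers.

\textit{Parts (a) and (c).} For online workers,
\[
W_i(s)\asymp1+\frac{\sigma_i^2}{N^2\epsilon s}+\frac{L_i\Delta}{N\epsilon\sqrt s}+\frac{\sigma_iL_i\Delta}{N^2\epsilon^{3/2}s}.
\]
In case (c), $W_i(s)=n_i+\frac{L\Delta}{N\epsilon}\sqrt{n_i/s}$. Both claims follow from Theorem \ref{thm_region}(c) with unit prices, and \eqref{eq_holder}.

\textit{Part (b).} Define
\[
W_i'(s)=\bar b_i(s)+\frac{L\Delta}\epsilon\sqrt{\frac{\bar b_i(s)}N}\asymp1+\frac{\sigma_i^2}{N^2\epsilon s}+\frac{L\Delta}{\sqrt N\epsilon}+\frac{\sigma_iL\Delta}{N^{3/2}\epsilon^{3/2}\sqrt s}.
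\]
By \eqref{eq_holder}, $\inf_p\sum_iW_i'(p_i)$ has the claimed order.

For the upper bound, note that $f$ is $L$-smooth under (A1$'$). Choose $b_i$ as in the proof of Theorem \ref{thm_region}(a), and $\rho_i=N$. Lemma \ref{lem_error} applies with $S=L$, and bounds the average squared error by $\epsilon/32$. By Lemma \ref{lem_descent}, the output is an $\epsilon$-FoS point. Worker $i$ makes $O(W_i'(p_i))$ calls in expectation.

For the lower bound, choose $p$ and $v$ such that $W_i'(p_i)=vp_i$ for all $i$, as in the proof of Theorem \ref{thm_region}(c). Set $L_i=L\sqrt{(1+Np_i)/2}$. Then $\frac1N\sum_iL_i^2=L^2$, so (A1) with these constants implies (A1$'$). Also, $\frac1N\sum_iL_i\ge L/\sqrt2$, so \eqref{eq_basic} applies. Since $W_i(p_i)\ge W_i'(p_i)/\sqrt2$, it gives
\[
\sum_i\bar Q_i\ge\frac{c_0v}{\sqrt2}=\frac{c_0}{\sqrt2}\sum_iW_i'(p_i).\qedhere
\]
\end{proof}

\section{Online case}

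\subsection{Proof of Theorem \ref{thm_online_up}}
\label{app_online_up}
\begin{proof}
The hypotheses give $|\cS|\ge N/2$, and $Q_i>0$ for $i\in\cS$. For an index $i$ drawn from $r$, we have $\E\omega_i=1$, and
\begin{align}
1\le\kappa\triangleq\E\omega_i^2=\frac1{|\cS|^2}\Big(\sum_{j\in\cS}Q_j\Big)\Big(\sum_{j\in\cS}\frac1{Q_j}\Big)\le\frac{4\sum_{j\in\cS}Q_j}{\cE_{\alpha_-}(Q)}. \label{eq_kappa}
\end{align}
By independence, the mean of \eqref{eq_virtual} is $f_\cS=\frac1{|\cS|}\sum_{i\in\cS}f_i$. The deviations $\nabla f_i-\nabla f$ sum to zero over all the workers. Hence, by (A4),
\begin{align}
\|\nabla f_\cS-\nabla f\|=\frac1{|\cS|}\Big\|\sum_{i\notin\cS}(\nabla f_i-\nabla f)\Big\|\le2\alpha_-\zeta=\frac{\sqrt\epsilon}{16}. \label{eq_bias}
\end{align}
Next, we have
\[
\nabla g-\nabla f=\omega_i\big(\nabla f_i(\cdot;\xi)-\nabla f\big)+(1-\omega_i)\big(\nabla f_j(\cdot;\xi')-\nabla f\big),
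\]
and $\E(1-\omega_i)^2\le\kappa$. By (A3) and the triangle inequality in $L^2$, the variance of $\nabla g$ is at most $4\kappa\sigma^2$. In the same way, (A1) shows that $g$ is mean-squared smooth with constant $2\sqrt\kappa L$.

Run Algorithm \ref{alg} on the virtual worker, with $b=\lceil1024\kappa\sigma^2/\epsilon\rceil$ and $\rho=1/(16\kappa)$. Lemma \ref{lem_error}, with one worker and $S=L/2$, gives
\[
\frac1R\sum_t\E\|\bv_t-\nabla f_\cS(\bx_t)\|^2\le\frac\epsilon{256}+\frac\epsilon{256}.
\]
By \eqref{eq_bias}, the average squared error relative to $\nabla f$ is at most $\frac\epsilon{64}+\frac\epsilon{128}<\frac\epsilon{32}$. Lemma \ref{lem_descent}, applied to $f$, shows that the output is an $\epsilon$-FoS point.

Since $\epsilon\le\min\{\sigma^2,L\Delta\}$, the expected number of virtual calls is at most $b+12R\sqrt{\kappa b}\lesssim\kappa\,\cC$. The indices of the virtual samples are independent of the batch sizes. So each virtual call costs worker $i$ an expected $2r_i$ calls. By \eqref{eq_kappa}, the expected load of worker $i\in\cS$ is
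\[
O(r_i\kappa\,\cC)=O\Big(\frac{Q_i\,\cC}{\cE_{\alpha_-}(Q)}\Big).
\]
This is at most $Q_i$ if $C$ is large enough. The other workers make no calls.
\end{proof}

\subsection{Proof of Theorem \ref{thm_online_low}}
\label{app_online_low}
\begin{proof}
Write $\alpha=\alpha_+\le\frac12$ and $k=\alpha N$, which need not be an integer. We may assume that all the $Q_i$ are positive. Otherwise, add $\delta>0$ to each of them, and let $\delta\to0$ at the end. Define
\[
\tilde Q_i=\max\{Q_i,Q_{\lfloor k\rfloor+1}\},\qquad Z=\sum_{i=1}^N\frac1{\tilde Q_i},\qquad h_i=\frac1{Z\tilde Q_i}.
\]
Then $N^2/Z\le\cE_\alpha(Q)$. The $h_i$ sum to one, and the largest value is taken at least $\lfloor k\rfloor+1$ times. Hence $h_i<1/k$ for all $i$.

\textit{Step 1: grouping the workers.} For integers $s\ge0$, let
\[
\cG_s=\{i:2^{-s-1}<kh_i\le2^{-s}\},\qquad\pi_s=\frac{|\cG_s|}N,\qquad\mu_s=\sum_{i\in\cG_s}h_i.
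\]
The nonempty groups partition the workers, and will be the parties. Call a group \textit{heavy} if $\mu_s\ge4^{-s-1}$. The other groups have total mass at most $\frac13$. Let $p$ be the probability vector which is proportional to $\mu_s$ on the heavy groups, and zero elsewhere. Then $p_s\le\frac32\mu_s$.

By the definition of $\cG_s$, we have $\pi_s/\alpha=|\cG_s|/k\ge2^s\mu_s$. For a heavy group, this gives $(\pi_s/\alpha)^2\ge\mu_s/4\ge p_s/6$. Substituting the value of $\alpha$, every party satisfies
\begin{align}
C_1\epsilon\,p_s\le\frac{\pi_s^2\zeta^2}4. \label{eq_share}
\end{align}

\textit{Step 2: the instance.} For a heavy group, let
\[
b_s=\Big\lfloor\frac{\pi_s^2\sigma^2}{4C_1\epsilon p_s}\Big\rfloor\ge\frac{\pi_s^2\sigma^2}{8C_1\epsilon p_s}.
\]
The argument of the floor is at least $1$, by \eqref{eq_share} and $\zeta\le\sigma$. For the other groups, let $b_s=1$. Apply Theorem \ref{thm_hard} with $\Lambda=L$ and $Q_{\max}=\sum_iQ_i$. Denote its common function by $u_0$, and the function of the party $\cG_s$ by $u^{(s)}$. Give every worker $i\in\cG_s$ the sample function
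\[
f_i(\bx;\xi)=u_0(\bx)-\frac{u^{(s)}(\bx;\xi)}{\pi_s}.
\]
The objective \eqref{eq_problem} is the function $f$ of Theorem \ref{thm_hard}. Property (i) gives (A1) and (A2). By (ii), \eqref{eq_share} and the choice of $b_s$,
\[
\|\nabla f_i-\nabla u_0\|\le\frac\zeta2,\qquad\E_\xi\|\nabla f_i(\cdot;\xi)-\nabla u_0\|^2\le\frac{\sigma^2}4.
\]
Averaging the first bound over $i$ gives $\|\nabla f-\nabla u_0\|\le\zeta/2$. Assumptions (A3) and (A4) follow by the triangle inequality.

\textit{Step 3: counting the calls.} A call at a worker in $\cG_s$ can be answered with one call to the corresponding party. This party therefore receives at most $\sum_{i\in\cG_s}\tilde Q_i$ calls in expectation. For a heavy group, the lower bound on $b_s$ gives
\[
b_s+\frac{\pi_sL\Delta}\epsilon\sqrt{\frac{b_s}{p_s}}\gtrsim\frac{\pi_s^2}{p_s}\,\cC.
\]
Within a group, the $h_i$ differ by a factor of at most two. So $p_s/\pi_s\le\frac32N\mu_s/|\cG_s|\le3Nh_i$ for every $i\in\cG_s$. Substituting these bounds in \eqref{eq_hard}, we obtain
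\[
\cC\lesssim\sum_{s\text{ heavy}}\frac{p_s^2}{\pi_s^2}\sum_{i\in\cG_s}\tilde Q_i\le9N^2\sum_{i=1}^Nh_i^2\tilde Q_i=\frac{9N^2}Z\le9\,\cE_\alpha(Q).\qedhere
\]
\end{proof}

\end{document}
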